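# Factorized Extractors Identify Any Number of Concepts under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for unsupervised concept extraction usually come from assumptions on how concepts generate features. Practical methods also constrain the *extractor*, and Squires and Ravikumar (2026) left open what such constraints can identify. We answer this question for extractors that make the concepts independent given the features and output $k$ numbers per concept. Suppose that the concept space is compact, the features are conditionally independent with analytic densities, and each pair of concepts is spread over more than $2k$ features. We prove that, among such models, the feature distribution determines the model up to Blackwell equivalence. The threshold is sharp for every $k$ and does not depend on the number of concepts. The noise, the nonlinear mixing, the posterior family and the number of concepts are all unknown. We assume no sparsity, prior independence, injectivity or genericity. For $k=1$, three features identify each concept activation, with an explicit exception that includes Gaussian and Poisson concepts. This follows from a nonlinear version of the functional equation behind the Darmois–Skitovich theorem. We apply the results to stochastic sparse autoencoders, categorical concepts and diagonal Gaussian encoders.

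## 1 INTRODUCTION

Two runs of a concept extraction method can explain the same neural features with different concepts (Paulo and Belrose, 2025). Before those concepts are used to steer a network, one wants to know whether the data determine them.

Squires and Ravikumar (2026) formalize this as identifiability of a generative model, made of a concept distribution $Q$ and a mixing kernel $K$. Extending Xi and Bloem-Reddy (2023), they show that models with the same feature distribution are Blackwell equivalent when the kernel class is *Blackwell reducible*. This means that every kernel is an injective map followed by one shared, measure-separating noise channel. Yi et al. (2026) keep a version of this assumption. Neither the shared channel nor injectivity is easy to justify when concepts outnumber features.

A practitioner does control the form of the extractor, which represents the posterior of the concepts. Constraints on it couple $Q$ and $K$, so the theorems above cannot use them. Squires and Ravikumar (2026, Section 7 and Appendix E.3) pose identifiability under such constraints as an open problem.

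We study the most common constraint, a posterior that factorizes over concepts. Combined with a factorized decoder, it replaces both the shared channel and injectivity. The number of features required is the number that a *single* concept already needs. One latent variable with $m$ states needs $2m-1$ conditionally independent observations in the worst case (Teicher, 1963; Vandermeulen and Scott, 2019). For $d$ binary concepts this bound is $2^{d+1}-1$. With a factorized extractor, three features suffice for every $d$.

Earlier guarantees for nonlinear mixing use auxiliary variables (Khemakhem et al., 2020) or special priors and decoders (Kivva et al., 2022), with known noise and a form of injectivity. Results for unknown noise assume linear independence or injectivity conditions on the separate views (Allman et al., 2009; Hu and Schennach, 2008; Zheng et al., 2025). Reizinger et al. (2022) study the effect of diagonal encoders in the small-noise limit.

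**Contributions**

1. We define *factorized models*, a nonparametric class whose kernels need not belong to any Blackwell reducible class (Section 3).
2. We prove that feature equivalence implies Blackwell equivalence in this class, at a sharp threshold that is independent of the number of concepts (Theorem 1).
3. We prove a uniqueness theorem for sums of functions of additive arguments (Theorem 2), and use it to identify individual concepts (Theorem 3).
4. We deduce identifiability up to relabeling and rescaling for three families of extractors (Section 5).

## 2 NOTATION

**Models.** We use the terminology of Squires and Ravikumar (2026). A **latent concept generative model (LC-GM)** is a pair $\mathsf M=(Q,K)$, with $Q$ a distribution on a Polish space $\mathcal C$ and $K$ a Markov kernel from $\mathcal C$ to $\mathcal Z$. Its feature distribution is $P^{\mathsf M}=KQ$, and its **extractor** $H^{\mathsf M}$ is the posterior kernel.

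Models are **feature equivalent** if $P^{\mathsf M}=P^{\mathsf M'}$. We write $\mathsf M\preceq\mathsf M'$ under a kernel $T$ if $Q'=TQ$ and $K=K'T$ holds $Q$-almost everywhere. The models are **Blackwell equivalent** if $\mathsf M\preceq\mathsf M'$ and $\mathsf M'\preceq\mathsf M$.

**Features.** Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_p$, where each $\mathcal Z_j$ is a connected open subset of a Euclidean space. A feature $z_j$ can thus be one neuron or a whole block of activations.

A function is **additive** if it equals $\sum_j u_j(z_j)$ with each $u_j$ real-analytic. Let $\mathcal A$ be the vector space of additive functions modulo constants. For $u\in\mathcal A$, let $\|u\|_0$ be the number of features on which $u$ depends. A function has **interaction order $\omega$** if it is a finite sum of analytic functions, each involving at most $\omega$ features. We fix an integer $\omega\ge1$ throughout.

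Given a base point $z^0$, we represent each element of $\mathcal A$ by the function vanishing at $z^0$. For a finite-dimensional $L\subseteq\mathcal A$, define $\ell_L\colon\mathcal Z\to L^*$ by $\langle\ell_L(z),u\rangle=u(z)$. A subscript $\mathbb C$ denotes complexification.

**Transforms.** A distribution $\rho$ on $L$ has Laplace transform $\hat\rho(\theta)=\int e^{\langle\theta,u\rangle}\rho(du)$. An **exponential polynomial** is a finite sum of terms $q(t)e^{\lambda t}$, with $q$ a polynomial and $\lambda\in\mathbb C$. These are exactly the solutions of nontrivial homogeneous linear differential equations with constant coefficients.

## 3 FACTORIZED CONCEPT MODELS

### 3.1 Basic Definitions

**Definition 1.** An LC-GM on $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_d$ is **factorized** if the following hold.

1. **Regularity:** $Q$ has full support. The kernel has a positive density $K(z\mid c)$, continuous in $c$. The density $P(z)=\int K(z\mid c)\,Q(dc)$ is finite for every $z$.
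2. **Decoder:** $\log K(z\mid c)=\psi(z)+\sum_j\kappa_j(z_j,c)$, where $\psi$ has interaction order $\omega$ and each $\kappa_j(\cdot,c)$ is analytic.
3. **Extractor:** for every $z$, the posterior $K(z\mid c)Q(dc)/P(z)$ is a product measure $\bigotimes_i H_i(dc_i\mid z)$.

For $\omega=1$, the decoder condition says that the features are conditionally independent, with arbitrary positive analytic densities. The case $\omega=2$ also allows additive Gaussian noise with any nonsingular covariance.

**Definition 2.** The **concept subspace** $L_i\subseteq\mathcal A$ is spanned by the functions $\log K(\cdot\mid c)-\log K(\cdot\mid\tilde c)$, where $c$ and $\tilde c$ differ only in coordinate $i$. The **rank** of $\mathsf M$ is $\max_i\dim L_i$. Its **spread** is
$$\min\{\|u\|_0:\ 0\ne u\in L_i+L_{i'},\ \ 1\le i\le i'\le d\}.$$

By Bayes' rule, $L_i$ is the span of the posterior log-odds of concept $i$. Spread plays the role that spark plays in dictionary learning, but it involves only two concepts at a time. Rank is controlled by the width of the encoder's output, as in the Pitman–Koopman–Darmois theorem.

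**Proposition 1.** *Suppose that the posterior log-odds of each concept are differentiable functions of a differentiable map $h_i\colon\mathcal Z\to\mathbb R^k$. If the spread exceeds $k$, then the rank is at most $k$.*

### 3.2 Normal Form

**Proposition 2.** *Let $\mathsf M$ be factorized with finite rank, and let $\mu_i=H_i(\cdot\mid z^0)$. There are continuous maps $\phi_i\colon\mathcal C_i\to L_i$, whose images affinely span $L_i$, and a function $\beta$ of interaction order $\omega$, such that*
$$K(z\mid c)\,Q(dc)=\exp\Big(\beta(z)+\sum_i\phi_i(c_i)(z)\Big)\prod_i\mu_i(dc_i).\tag{1}$$

Both propositions are proved in Appendix C.1. Write $\rho_i$ for the image of $\mu_i$ under $\phi_i$, and set $\Lambda_i=\log\hat\rho_i$. Integrating (1) gives
$$\log P(z)=\beta(z)+\sum_{i=1}^d\Lambda_i(\ell_{L_i}(z)).\tag{2}$$

Equation (1) describes an exponential-family harmonium (Welling et al., 2004) with unknown statistics and base measures. Reductions of this kind are known; see Shekhovtsov et al. (2022). Our subject is the uniqueness of (2).

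For binary concepts and binary features, generic finite-to-one identifiability is known up to the parameter count (Cueto et al., 2010; Montúfar and Morton, 2017). Posteriors with additive natural parameters also arise in recognition-parametrised models (Walker et al., 2023), whose identifiability is studied in arXiv:2612.49199.

### 3.3 Failure of Blackwell Reducibility

**Example 1.** Let $\mathcal C=\{0,1\}^d$, $\mathcal Z=(0,1)^3$, and
$$K(z\mid c)\,Q(c)\propto\prod_{i=1}^d\big[(z_1+i)(z_2+i)(z_3+i)\big]^{c_i}.$$
This model is factorized, with rank 1 and spread 3. Its $2^d$ conditional densities are distinct and lie in a space of dimension $(d+1)^3$. For $d\ge11$ they are linearly dependent. Then $K$ is not measure-separating, so it belongs to no Blackwell reducible class.

Perturbing $Q$ along a linear dependence gives a continuum of feature equivalent models. No two of them are Blackwell equivalent (Appendix B.1). The extractor constraint removes this ambiguity, as we now show.

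## 4 MAIN RESULTS

In this section, $\mathsf M$ and $\mathsf M'$ share the feature space. Their concept spaces, numbers of concepts and noise laws may all differ.

### 4.1 Blackwell Equivalence

**Theorem 1.** *Let $\mathsf M$ and $\mathsf M'$ be factorized models on compact concept spaces, each with rank at most $k$ and spread greater than $k+\max(k,\omega)$. If they are feature equivalent, then they are Blackwell equivalent.*

*For $\omega=1$ and every $k\ge1$, the conclusion can fail at spread $2k$.*

See Appendix C.4 for the proof and Appendix B.2 for sharpness.

The difficulty is superposition. Feature equivalence equates two Laplace transforms, up to a factor $e^{\beta'-\beta}$, only along the image of $\mathcal Z$. That image can have arbitrarily large codimension in their domain.

We differentiate in most of the features to eliminate all terms of (2) but one. The remaining features translate the argument of the surviving term without changing the coefficients of the elimination. That term therefore satisfies an equation with *constant* coefficients, which continues to the whole complex domain. These equations force the zeros of the two transforms to agree.

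### 4.2 Individual Concepts

In rank one, we can drop both compactness and the condition on pairs. The underlying result does not involve probability.

**Theorem 2.** *Let $u_1,\dots,u_m$ be additive, let $b$ have interaction order $\omega$, and let each $\Phi_a$ be analytic near $u_a(z^0)$. Suppose that, near $z^0$,*
$$\sum_{a=1}^m\Phi_a(u_a(z))=b(z).$$
*If $\|u_1\|_0\ge\omega+2$, and $u_1$ is not a multiple of any other $u_a$ in $\mathcal A$, then $\Phi_1$ is an exponential polynomial.*

The proof is in Appendix C.3. For linear $u_a$, this is the ridge function equation behind the Darmois–Skitovich theorem and linear ICA (Kagan et al., 1973; Buhmann and Pinkus, 1999). For nonlinear $u_a$, two features are too few:
$$\log(z_1+z_2)+\log(z_1-z_2)-\log(z_1^2-z_2^2)=0.$$

Theorem 2 is also a uniqueness theorem for the inner functions of analytic Kolmogorov–Arnold sums. For merely continuous functions no such result holds, since one fixed family of inner functions represents every target (Kolmogorov, 1957).

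To apply it, choose $z^0$ so that $d\ell_L(z^0)\ne0$ for every nonzero concept subspace $L$ of either model. For a line $L\subseteq\mathcal A$, let $\Lambda_L=\sum_{i:L_i=L}\Lambda_i$, where an empty sum is zero. Define $\Lambda'_L$ in the same way.

**Theorem 3.** *Let $\mathsf M$ and $\mathsf M'$ be feature equivalent factorized models of rank at most one. Let $L$ be a line spanned by a function of at least $\omega+2$ features. Then $\Lambda_L-\Lambda'_L$ is an exponential polynomial.*

*In particular, if $\Lambda_L$ is not an exponential polynomial, then $L$ is also a concept subspace of $\mathsf M'$.*

*Proof.* The image of each $\ell_{L_i}$ contains a neighborhood of $0$. Since $P$ is finite, $\Lambda_i$ is finite and hence analytic near $0$. The same holds in $\mathsf M'$. Both feature densities are therefore continuous near $z^0$, so they agree there. By (2),
$$\sum_L(\Lambda_L-\Lambda'_L)(\ell_L(z))=\beta'(z)-\beta(z),$$
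where the sum is over finitely many distinct lines. Apply Theorem 2. ∎

The last conclusion applies whenever $e^{\Lambda_L}$ has a complex zero or has no entire extension. This covers all bounded nondegenerate concepts and all gamma concepts. Gaussian and Poisson concepts are true exceptions (Appendix B.3).

## 5 APPLICATIONS

We call a class **identifiable up to relabeling and rescaling** if any two feature equivalent members have the same number of concepts and are Blackwell equivalent under a bijection that permutes the concepts and transforms each one affinely. Each class below allows every $d$. The proofs are in Appendix D.

### 5.1 Stochastic Sparse Autoencoders

Let $\mathcal M_{\rm act}$ consist of the factorized models with
$$H_i(dc_i\mid z)\propto e^{c_ih_i(z)}\,\lambda_i(dc_i).$$
Here $\lambda_i$ is an unknown, nondegenerate, sub-Gaussian distribution whose support $\mathcal C_i$ is a proper subset of $\mathbb R$. Each pre-activation $h_i$ depends on at least $\omega+2$ features, and no two are affinely related.

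This class contains stochastic versions of the coordinatewise encoders considered by Hindupur et al. (2025). Give $\lambda_i$ a density proportional to $e^{-c^2/2}$ on $\{0,1\}$ or on $[0,\infty)$. The posterior mode is then a Heaviside function or a ReLU of $h_i(z)$. Adding a suitable atom at zero gives JumpReLU.

**Claim 1.** *$\mathcal M_{\rm act}$ is identifiable up to relabeling and rescaling.*

### 5.2 Categorical Concepts

Let $\mathcal M_{\rm cat}$ consist of the factorized models with $2\le|\mathcal C_i|\le k+1$, pairwise distinct subspaces $L_i$ of dimension $|\mathcal C_i|-1$, and spread greater than $k+\max(k,\omega)$. Their extractors are products of softmax blocks.

**Claim 2.** *$\mathcal M_{\rm cat}$ is identifiable up to relabeling the concepts and their states.*

### 5.3 Diagonal Gaussian Encoders

Let $\mathcal M_{\rm gauss}$ consist of the factorized models with $H_i(\cdot\mid z)=\mathcal N(m_i(z),1/t_i(z))$. We require that each precision $t_i$ depends on at least $\omega+2$ features, and that no two precisions are proportional.

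**Claim 3.** *$\mathcal M_{\rm gauss}$ is identifiable up to relabeling and rescaling.*

With constant variances, the concepts can be rotated (Appendix B.3). Input-dependent posterior variance is what removes this symmetry.

## 6 METHODOLOGICAL IMPLICATIONS

This section is informal. For data $P^*$ and an encoder $\tilde H$, the population evidence lower bound equals
$$\mathbb E_{P^*}\log P^*-\mathrm{KL}(P^*\,\|\,P^{\mathsf M})-\mathbb E_{P^*}\mathrm{KL}(\tilde H\,\|\,H^{\mathsf M}).$$
A run that drives both divergences to zero fits the data and has a posterior of the encoder's form. Under the hypotheses of Section 5, any two such runs return the same concepts. The last divergence thus helps to select the model, and Example 1 shows that an unrestricted encoder can lose identifiability. The prior should be flexible, since the one implied by (1) generally has dependent coordinates.

The spread condition can be checked after training. For fixed $k$ and $\omega$, it amounts to polynomially many linear independence tests, each on at most $2k$ functions.

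## 7 DISCUSSION

A constraint on the extractor can take over the role of a known noise channel and an injective decoder. The number of features needed depends on the rank of one concept, however many concepts there are.

**Scope.** Our results assume exact factorization, positive analytic densities and a correctly specified model. They do not cover deterministic projection encoders, or a TopK operation that couples all the concepts.

**Stability.** The proofs use high-order derivatives and analytic continuation, so they give no error bounds. Bounding the error in the concepts by the two divergences of Section 6 remains open.

## A BACKGROUND

An entire function on $\mathbb C^n$ has **order at most $\sigma$** if $|f(\theta)|\le C\exp(C|\theta|^\sigma)$ for some $C$. Laplace transforms of compactly supported distributions have order at most 1. Those of sub-Gaussian distributions have order at most 2.

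The **divisor** of a meromorphic function lists its irreducible zero and pole hypersurfaces with signed multiplicities. At a smooth point of a hypersurface with reduced local equation $h=0$, we call $dh$ a **conormal**. We use three classical facts.

**(F1) Hadamard.** If $f$ and $g$ have order at most $\sigma$, are nonzero at $0$, and have the same divisor, then $f=e^qg$ for a polynomial $q$ of degree at most $\sigma$. This follows from the one-variable theorem on lines through $0$.

**(F2) Stoll–Lelong.** A nonnegative divisor that is bounded above by the divisor of a nonzero entire function of finite order is itself the divisor of an entire function of finite order (Stoll, 1953; Lelong and Gruman, 1986, Chapter 3).

**(F3)** The smooth locus of an irreducible analytic hypersurface remains connected and dense after a proper analytic subset is removed.

## B ADDITIONAL EXAMPLES

### B.1 A Test for Blackwell Equivalence

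Suppose $\mathsf M\preceq\mathsf M'$ under $T$. Draw $C\sim Q$ and $C'\sim T(\cdot\mid C)$. For each Borel set $A$,
$$K(A\mid C)=\mathbb E[K'(A\mid C')\mid C].$$
If also $\mathsf M'\preceq\mathsf M$, then $K(A\mid C)$ and $K'(A\mid C')$ have equal second moments, so they are equal almost surely. Letting $A$ range over a countable generating algebra gives $K(\cdot\mid C)=K'(\cdot\mid C')$ almost surely. Thus Blackwell equivalent models give the random measure $K(\cdot\mid C)$ the same law.

### B.2 Sharpness of Theorem 1

On $(0,1)^p$, define
$$e_a(z)=\binom{p+1}{a}\prod_{j=1}^p(z_j+a+1),\qquad a=0,\dots,p+1.$$
The product is a polynomial of degree $p$ in $a$, so its $(p+1)$-st finite difference vanishes. Hence
$$\sum_{a\text{ even}}e_a=\sum_{a\text{ odd}}e_a.\tag{3}$$

Take $p=2k$. Let $\mathsf M$ have one concept, ranging over the even $a$, with joint density proportional to $e_a(z)$. Define $\mathsf M'$ using the odd $a$. Each model has $k+1$ states and so has rank at most $k$. Every element of its concept subspace is symmetric in the features, so its spread is $2k$.

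The models are feature equivalent by (3). They share no conditional density, so they are not Blackwell equivalent. This adapts the classical obstruction for binomial mixtures.

### B.3 Poisson and Gaussian Concepts

For any $p$, take one concept $c_a\in\{0,1,2,\dots\}$ for each even $a$, with joint density proportional to $\prod_a e_a(z)^{c_a}/c_a!$. The posteriors are independent Poisson distributions, and $P\propto\exp\sum_{a\text{ even}}e_a$.

By (3), the odd indices give a feature equivalent model. Both have rank 1 and spread $p$, but they share no concept subspace. By Appendix B.1 they are not Blackwell equivalent. Compactness therefore cannot simply be deleted from Theorem 1.

Similarly, if $H_i=\mathcal N(u_i(z),1)$, then $\log P$ equals $\frac12\sum_i u_i^2$ plus a term of interaction order $\omega$. Rotating $(u_1,\dots,u_d)$ preserves this sum and in general changes the concept subspaces.

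## C DEFERRED PROOFS (MAIN RESULTS)

### C.1 Proofs from Section 3

**Lemma 1.** *Let $W\subseteq\mathcal A$ have dimension $n$. Suppose that every nonzero element of $W$ depends on at least $n$ features from a set $S$. Then there are $n$ distinct features in $S$, and one coordinate of each, in which the Jacobian determinant of $\ell_W$ is not identically zero.*

*Proof.* By additivity, a derivative of $\ell_W$ in feature $j$ depends only on $z_j$. Suppose we have chosen $m<n$ features, with coordinates and values giving independent derivative vectors in $W^*$. Some nonzero $u\in W$ annihilates these vectors. It depends on a further feature in $S$. Choose a coordinate and value of that feature at which the derivative of $u$ is nonzero. The new vector is independent of the earlier ones. ∎

By analyticity, this determinant does not vanish identically near any point.

*Proof of Proposition 1.* Suppose some $L_i$ contains a subspace $W$ of dimension $k+1$. By Lemma 1, $d\ell_W$ has rank $k+1$ somewhere. This is impossible, since $\ell_W$ factors differentiably through $\mathbb R^k$. ∎

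*Proof of Proposition 2.* Put $\mu=\bigotimes_i\mu_i$ and $g(c,z)=\log K(z\mid c)-\log K(z^0\mid c)$. Then
$$K(z\mid c)Q(dc)=P(z^0)e^{g(c,z)}\mu(dc).$$
Fix $z$. The function $e^{g(\cdot,z)}$ is proportional to the density of one product measure with respect to another. So, for $\mu\otimes\mu$-almost every $(c,\tilde c)$,
$$g(c,z)-g(\tilde c,z)=\sum_i\big[g((c_i,\tilde c_{-i}),z)-g(\tilde c,z)\big].$$
Continuity and full support extend this identity to all pairs.

Fix $\tilde c$. Let $\phi_i(c_i)$ be the $i$-th bracket, viewed as a function of $z$, and let $\beta=\log P(z^0)+g(\tilde c,\cdot)$. This gives (1). The identity also shows that differences of values of $\phi_i$ span $L_i$. Finally, $\phi_i$ is continuous because point evaluations span $L_i^*$. ∎

Write $\phi(c)=\sum_i\phi_i(c_i)$. Its law under $\mu$ is $\rho=\rho_1*\dots*\rho_d$.

**Lemma 2.** *Let $\mathsf M,\mathsf M'$ be feature equivalent factorized models of finite rank, and let $a\in\mathcal A$. Let $T$ be a kernel with $T\mu=\mu'$ such that $\phi(c)=\phi'(c')+a$ almost surely under $\mu(dc)T(dc'\mid c)$. Then $\mathsf M\preceq\mathsf M'$ under $T$.*

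*Proof.* Integrating (1) gives $Pe^{-\beta}=e^aP'e^{-\beta'}$. Hence $\beta+a=\beta'$ almost everywhere, and then everywhere by continuity. It follows that $\beta+\phi(c)=\beta'+\phi'(c')$ almost surely.

Let $N(c)=\int e^{\beta+\phi(c)}dz$. Then $Q=N\mu$ and $K(\cdot\mid c)=e^{\beta+\phi(c)}/N(c)$. Almost surely, $N(c)=N'(c')$ and $K(\cdot\mid c)=K'(\cdot\mid c')$. The first equality gives $TQ=Q'$, and the second gives $K=K'T$ almost everywhere. ∎

### C.2 Elimination

The next lemma is Abel's (1823) elimination method, a standard tool in web geometry (Pereira and Pirio, 2015). We keep track of the field containing the coefficients and of the leading term.

Work on a complex polydisc with coordinates $(x,y)$, where $y$ may be empty. All derivatives and differentials are taken in $x$. Let $F\supseteq\mathbb C$ be a field of meromorphic functions closed under these derivatives. Call a tuple of holomorphic functions **admissible** if its first derivatives lie in $F$.

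Fix an admissible tuple $\ell$ and a constant vector $v$, and put $\nu=\langle\ell,v\rangle$. A function is **removable** if it is a finite sum of terms $r\cdot G(\varphi,y)$, where in each term:

- $r\in F$ and $G$ is holomorphic;
- $\varphi$ is an admissible tuple, possibly empty;
- $d\nu$ is not in the $F$-span of the differentials of $\varphi$.

**Lemma 3.** *Let $\Psi(\theta,y)$ be holomorphic, and suppose that $\Psi(\ell,y)$ is removable. Then there are $n\ge0$ and $a_\alpha\in F$ such that*
$$\sum_{|\alpha|\le n}a_\alpha\,(\partial_\theta^\alpha\Psi)(\ell,y)=0,\qquad\sum_{|\alpha|=n}a_\alpha v^\alpha\ne0.$$

*Proof.* We build a differential operator $D$ over $F$ that annihilates every term and whose principal symbol is nonzero at $d\nu$. Start with $D=1$.

Suppose $D$ annihilates the earlier terms, and let $rG(\varphi,y)$ be the next one. By linear algebra over $F$, there is a vector field $X$ with coefficients in $F$ such that $X\varphi=0$ and $X\nu\ne0$. The chain rule gives
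$$D[rG(\varphi,y)]=\sum_{b=1}^Br_b\,G_b(\varphi,y),\qquad r_b\in F.$$
The $B+1$ vectors $(X^er_b)_{b}\in F^B$, for $0\le e\le B$, are linearly dependent. So some monic operator $E=X^e+\sum_{f<e}\gamma_fX^f$, with $\gamma_f\in F$, annihilates every $r_b$.

Since $X$ annihilates each $G_b(\varphi,y)$, the operator $ED$ annihilates the new term as well as the earlier ones. Its symbol at $d\nu$ is that of $D$ multiplied by $(X\nu)^e\neq0$.

Apply the final operator, of order $n$, to $\Psi(\ell,y)$. The chain rule gives the first equation. It also identifies $\sum_{|\alpha|=n}a_\alpha v^\alpha$ with the symbol at $d\nu$. ∎

Below, all analytic functions are extended to a small complex polydisc around $z^0$.

### C.3 Proof of Theorem 2

Let $y$ be one feature on which $u_1$ depends, and let $x$ collect the others. Write $u_a=s_a(x)+g_a(y)$ and $s=s_1$. Then $s$ depends on at least $\omega+1\ge2$ features.

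**First elimination.** Let $F$ be the field of meromorphic functions of $x$, and take $\ell=\nu=s$. Let $I$ be the set of indices $a$ with $ds=\gamma\,ds_a$ for some $\gamma\in F$.

For each feature $j$ on which $s$ depends, such a $\gamma$ is a ratio of derivatives in $z_j$, so it is a function of $z_j$ alone. There are at least two such features, so $\gamma$ is constant. After affine changes of the arguments of the $\Phi_a$, we may assume $s_a=s$ for $a\in I$.

The terms with $a\notin I$ are removable. So is each summand of $b$, because it omits a feature on which $s$ depends. Put
$$\Psi(t,y)=\sum_{a\in I}\Phi_a(t+g_a(y)).$$
The assumed identity shows that $\Psi(s(x),y)$ is removable. Lemma 3 gives
$$\sum_{e\le n}a_e(x)\,\partial_t^e\Psi(s(x),y)=0,\qquad a_n\ne0.$$

Choose a point where the $a_e$ are holomorphic, $a_n\ne0$ and $ds\ne0$. Restrict $x$ to a small curve through this point, parametrized by $t=s(x)$. Then all the functions $\Psi(\cdot,y)$ solve one linear differential equation on a disc. Expanding in a basis of solutions gives
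$$\sum_{a\in I}\Phi_a(t+g_a(y))=\sum_{e=1}^nw_e(y)\,f_e(t),\tag{4}$$
with $w_e$ and $f_e$ holomorphic.

**Second elimination.** Now differentiate in all the variables $(t,y)$. Let $F$ be the field of meromorphic functions of $y$, and take $\ell=\nu=t+g_1(y)$.

The right side of (4) is removable, because $g_1$ is nonconstant. For $a\in I\setminus\{1\}$, the hypothesis on $u_1$ makes $g_a-g_1$ nonconstant. Hence $d\nu$ is not a multiple of $dt+dg_a$, and that term is removable too. Lemma 3 gives
$$\sum_{e\le n'}a'_e(y)\,\Phi_1^{(e)}(t+g_1(y))=0,\qquad a'_{n'}\ne0.$$
Fix $y$ where the coefficients are holomorphic and $a'_{n'}(y)\neq0$, and let $t$ vary. Then $\Phi_1$ satisfies a nontrivial equation with constant coefficients on a disc. By analytic continuation it is an exponential polynomial. ∎

### C.4 Proof of Theorem 1

Let $\mathcal F$ be the finite family of nonzero intersections of one or more concept subspaces, taken from either model. Each member lies in a concept subspace of $\mathsf M$ or of $\mathsf M'$. Taking real and imaginary parts shows that the spread bounds also hold for complexified subspaces.

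**Lemma 4.** *Let $\mathcal G\subseteq\mathcal F$, and suppose that near $z^0$*
$$\sum_{W\in\mathcal G}\Phi_W(\ell_W)=b+q.$$
*Here each $\Phi_W$ is holomorphic near $0$, $b$ has interaction order $\omega$, and $q$ is a complex polynomial in additive functions. Let $L\in\mathcal G$, and let $\nu\in L_{\mathbb C}$ be nonzero and lie in no other $W_{\mathbb C}$ with $W\in\mathcal G$. Then $\Phi_L$ is annihilated by a constant-coefficient operator whose principal symbol is nonzero at $\nu$.*

*Proof.* By symmetry, assume that $L$ lies in a concept subspace of $\mathsf M$.

**Choice of features.** The spread exceeds $2k$, so we can apply Lemma 1 twice. This gives disjoint sets $S_1,S_2$ of $\dim L$ features, in each of which $\ell_L$ has a nonzero maximal Jacobian minor.

Call $S_e$ *bad* if there are $W\in\mathcal G\setminus\{L\}$ and $\nu_e\in W_{\mathbb C}$ such that $\nu-\nu_e$ depends only on features in $S_e$. In that case $0<\|\nu-\nu_e\|_0\le k$. By the spread of $\mathsf M$, the space $W$ lies in no concept subspace of $\mathsf M$. It therefore lies in one of $\mathsf M'$.

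Suppose both sets are bad. Then $\|\nu_1-\nu_2\|_0\le2k$, and the spread of $\mathsf M'$ forces $\nu_1=\nu_2$. Since $S_1$ and $S_2$ are disjoint, $\nu=\nu_1$, a contradiction.

Choose a set that is not bad. Let $y$ collect its features and $x$ the rest. Let $F$ be the field of meromorphic functions of $x$.

**Removability.** The function $\nu$ depends on more than $\omega$ features in $x$, so $b$ is removable. The polynomial $q$ is a finite sum of products $r(x)G(y)$, so it is removable too.

Take another $W\in\mathcal G$, with basis $(w_e)$. Suppose that $d_x\nu=\sum_e\gamma_e\,d_xw_e$ with $\gamma_e\in F$, and fix any feature $j$ in $x$. Every nonzero element of $W$ depends on at least $k$ features in $x$ other than $j$. By Lemma 1 and Cramer's rule, the $\gamma_e$ are determined by derivatives in those features, so they do not depend on $z_j$.

Since $j$ was arbitrary, the $\gamma_e$ are constant. Then $\nu-\sum_e\gamma_ew_e$ depends only on $y$, and the chosen set is bad. This contradiction shows that $\Phi_W(\ell_W)$ is removable.

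**Conclusion.** Lemma 3 now applies to $\Phi_L(\ell_L)$, with coefficients depending only on $x$. Fix $x$ where they are holomorphic and the symbol at $\nu$ is nonzero. As $y$ varies, $\ell_L(x,y)$ covers an open set. The identity theorem finishes the proof. ∎

**Lemma 5.** *Let $f$ be meromorphic on $\mathbb C^n$, and holomorphic and nonzero at $0$. Suppose that a constant-coefficient operator annihilates $\log f$ near $0$ and has principal symbol nonzero at $\nu\ne0$. Then $\nu$ is not a conormal at any smooth point of the support of the divisor of $f$.*

*Proof.* Compose the operator with a directional derivative whose symbol is nonzero at $\nu$. The result $D$ has order $m\ge1$ and no term of order zero. So $D\log f$ extends meromorphically to $\mathbb C^n$, and it vanishes identically.

Near a smooth point of the divisor, $f$ is a unit times $h^e$, with $e\ne0$ and $dh\ne0$. On $\{h=0\}$, the function $h^mD\log f$ equals $e(-1)^{m-1}(m-1)!$ times the symbol of $D$ at $dh$. That symbol therefore vanishes at $dh$. ∎

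*Proof of Theorem 1.* Let $V$ be the sum of all concept subspaces of both models. We view functions on $W^*_{\mathbb C}$ as functions on $V^*_{\mathbb C}$ through the restriction map. By compactness, all $\hat\rho_i$ and $\hat\rho'_i$ are entire of order at most 1. By (2), near $z^0$,
$$\log(\hat\rho/\hat\rho')(\ell_V(z))=\beta'(z)-\beta(z).\tag{5}$$

We maintain a factorization
$$\hat\rho/\hat\rho'=e^q\prod_{W\in\mathcal G}f_W\tag{6}$$
with the following properties:

- $q$ is a polynomial;
- $\mathcal G\subseteq\mathcal F$ is closed under passing to smaller members of $\mathcal F$;
- each $f_W$ is a quotient of entire functions of finite order on $W^*_{\mathbb C}$, both nonzero at $0$.

Initially, take $\mathcal G=\mathcal F$, $q=0$ and $f_W=\prod_{L_i=W}\hat\rho_i\big/\prod_{L'_i=W}\hat\rho'_i$. We show that any maximal $L\in\mathcal G$ can be deleted.

**The divisor of $f_L$ comes from smaller subspaces.** By (5) and (6), Lemma 4 applies with $\Phi_W=\log f_W$. Together with Lemma 5, it shows that each conormal at a smooth point of the divisor of $f_L$ lies in $(L\cap W)_{\mathbb C}$ for some other $W\in\mathcal G$. The intersection $U=L\cap W$ is nonzero and is a proper subspace of $L$. Hence $U\in\mathcal G\setminus\{L\}$.

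There are finitely many such $U$. By (F3) and the identity theorem, a single $U$ serves for all conormals of a given irreducible component. Constant vector fields in $U^\perp\subseteq L^*_{\mathbb C}$ are then tangent to that component along a dense open subset. Since the component is a closed analytic set, it is invariant under translation by $U^\perp$.

Assigning each component to one $U$, we obtain
$$\operatorname{div}f_L=\sum_U(\Delta_U^+-\Delta_U^-).$$
Here the $\Delta_U^\pm$ are nonnegative and invariant under $U^\perp$. They are bounded above by the divisors of the numerator and denominator of $f_L$, respectively, so they avoid $0$.

**Deleting $L$.** By (F2), each $\Delta_U^\pm$ is the divisor of an entire function of finite order. Restrict this function to a linear complement of $U^\perp$, identified with $U^*_{\mathbb C}$. By translation invariance, the resulting function $g_U^\pm$ has divisor $\Delta_U^\pm$ when pulled back to $L^*_{\mathbb C}$. By (F1),
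$$f_L=e^{q_1}\prod_U g_U^+/g_U^-$$
for a polynomial $q_1$. Absorb $q_1$ into $q$ and each $g_U^+/g_U^-$ into $f_U$. This gives (6) with $\mathcal G\setminus\{L\}$ in place of $\mathcal G$.

**Conclusion.** After finitely many steps, $\hat\rho=e^q\hat\rho'$. Both transforms have order at most 1, so (F1) shows that $q$ is affine. Both are positive at real points and equal 1 at $0$. We may therefore take $q(\theta)=\langle\theta,a\rangle$ with $a\in V$, and $\rho$ is the translate of $\rho'$ by $a$.

Let $T(\cdot\mid c)$ be the conditional distribution of $c'\sim\mu'$ given $\phi'(c')=\phi(c)-a$. It satisfies the hypotheses of Lemma 2, so $\mathsf M\preceq\mathsf M'$. Exchanging the models gives the reverse relation. ∎

## D DEFERRED PROOFS (APPLICATIONS)

### D.1 Proof of Claim 1

Comparing the extractor with (1) gives $\phi_i(c_i)=(c_i-\tilde c_i)(h_i-h_i(z^0))$. So $L_i$ is the line spanned by $h_i$, and $\rho_i$ is an affine image of $\mu_i$. It is nondegenerate and sub-Gaussian, and its support is not the whole line.

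Fix a concept subspace $L$ of either model. Let $\rho_L$ and $\rho'_L$ be the corresponding distributions, using $\delta_0$ if a model has no concept on $L$. By Theorem 3, their transforms differ by the exponential of an entire function, so they have the same zeros. By (F1),
$$\hat\rho_L(t)=e^{\alpha t^2+\gamma t}\hat\rho'_L(t)$$
with $\alpha,\gamma$ real.

If $\alpha\ne0$, one distribution is the convolution of the other with a nondegenerate Gaussian. It then has full support, which is excluded. So the two are translates of each other. In particular, both are nondegenerate, and $L$ occurs in both models.

This matches the concepts bijectively. After relabeling, there are invertible affine maps $\tau_i$ that carry $\mu_i$ to $\mu'_i$, with $\phi_i-\phi'_i\circ\tau_i$ constant. Apply Lemma 2 to $\tau=(\tau_i)_i$ and to its inverse. ∎

### D.2 Proof of Claim 2

Let $n=\dim L_i$. The $n+1$ values of $\phi_i$ are affinely independent and include $0$. In suitable coordinates,
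$$\hat\rho_i(\theta)=w_0+\sum_{a=1}^nw_ae^{\theta_a},\qquad w_a>0.$$
At a zero, the conormal is $(w_ae^{\theta_a})_{a=1}^n$. Along any component of the zero set, these vectors fill an open piece of the affine hyperplane with coordinate sum $-w_0$. They therefore span $(L_i)_{\mathbb C}$.

The proof of Theorem 1 shows that $\hat\rho$ and $\hat\rho'$ have the same divisor. Sort its components by the span of their conormals. Since the subspaces within each model are distinct, this matches the concepts bijectively. After relabeling, $L_i=L'_i$ and $\operatorname{div}\hat\rho_i=\operatorname{div}\hat\rho'_i$.

By (F1), $\rho_i$ is a translate of $\rho'_i$. The translation matches their atoms, and hence the states. Lemma 2 completes the proof. ∎

### D.3 Proof of Claim 3

Put $s_i=m_it_i$. Up to constants, the posterior log-odds of $c_i$ against $0$ are $c_is_i-c_i^2t_i/2$. Hence $s_i$ and $t_i$ are additive. Bayes' rule at $c=0$ and feature equivalence give
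$$\sum_i\Big(\frac{s_i^2}{t_i}-\log t_i\Big)-\sum_i\Big(\frac{s_i'^2}{t'_i}-\log t'_i\Big)=b,\tag{7}$$
where $b$ has interaction order $\omega$.

Fix a concept $(s,t)$ of $\mathsf M$. At most one concept of $\mathsf M'$ has precision proportional to $t$. If there is one, rescale it so that its parameters are $(s',t)$. We will compare the poles of (7) at $t=0$. Since $t$ is positive on $\mathcal Z$, we do this algebraically.

**A homomorphism that kills $t$.** Let $y$ be a feature on which $t$ depends, and let $x$ collect the others. Write additive functions as $u=u_x+u_y$. Let $F_x$ be the field of meromorphic functions of $x$. Let $F_y$ be the field generated over $\mathbb C$ by the $y$-parts of all $s_i,t_i,s'_i,t'_i$. Functions of disjoint variables are linearly disjoint, so these fields generate a ring $R\cong F_x\otimes_{\mathbb C}F_y$.

Extend $t_y$ to a transcendence basis of $F_y$. Send $t_y$ to $-t_x$, and send the other basis elements to new indeterminates $\zeta$. This extends to an embedding of $F_y$ into an algebraic closure of $F_x(\zeta)$. Together with the inclusion of $F_x$, it defines a homomorphism $\pi$ on $R$ with $\pi(t)=0$.

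Suppose that $u$ is additive, $u_y\in F_y$ and $\pi(u)=0$. We show that $u$ is a constant multiple of $t$. The element $u_x=-\pi(u_y)$ is algebraic over $\mathbb C(t_x,\zeta)$. It lies in $F_x$, so it is algebraic over $\mathbb C(t_x)$. Hence $du_x=\gamma\,dt_x$ for some $\gamma\in F_x$.

Since $t_x$ depends on at least two features, $\gamma$ is constant, as in Appendix C.3. Thus $u_x=\gamma t_x+\gamma_0$ and $\pi(u_y)=\pi(\gamma t_y-\gamma_0)$. Injectivity on $F_y$ gives $u=\gamma t$.

In particular, $\pi$ is nonzero on every precision other than $t$, so it extends to their inverses.

**Comparing poles.** Let $n=\omega+1$. Choose coordinate derivatives $\partial_1,\dots,\partial_n$ in distinct features of $x$, with each $\partial_jt\ne0$. Their product $\partial$ annihilates $b$. Let $J=\prod_j\partial_jt$, a nonzero element of $F_x$. Additivity gives
$$t^{n+1}\partial(s^2/t)\equiv(-1)^nn!\,Js^2\pmod{tR},\qquad t^n\partial\log t=(-1)^{n-1}(n-1)!\,J.$$
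Apply $\partial$ to (7), multiply by $t^{n+1}$, and apply $\pi$.

If $\mathsf M'$ has no concept with precision $t$, we get $\pi(s)=0$. Then $s$ is a multiple of $t$, so $\partial(s^2/t)=0$. Repeating the calculation with $t^n$ in place of $t^{n+1}$ gives $\pi(J)=0$, a contradiction.

So the matching concept exists, and we get $\pi(s-s')\,\pi(s+s')=0$. Hence $s'=\pm s+\gamma t$ for a real constant $\gamma$. Equivalently, $m'=\pm m+\gamma$.

By symmetry, this matches the concepts bijectively. The two extractors therefore differ by a relabeling and rescaling $\tau$ that does not depend on $z$. The feature distributions agree, so $\tau$ carries one joint distribution to the other. The models are thus Blackwell equivalent under $\tau$ and its inverse. ∎
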